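# Virtual Nonholonomic Constraints: A Sharp Local Actuator Count for Generic Analytic Affine Connection Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual nonholonomic constraint is a distribution that feedback makes invariant. The standard existence theorem uses one actuator for each constraint. We determine how many are needed locally, for affine connection control systems without potential. Let the distribution have rank $k\ge2$ and corank $c$, and let there be $m$ actuators. For $1\le m\le c-2$, a generic analytic system has such a constraint if and only if $m\ge\frac{k-1}{k+1}c$. We also settle the case $m=c-1$. The same bound is exact for generic analytic kinetic Lagrangian systems when $k=2$ or $c\ge k(k+1)$. In rank two, $m$ actuators therefore generically enforce up to $3m$ nonholonomic constraints, but no more than $3m/2$ holonomic ones. If $c>m\ge\max\{k,\frac{k+1}{k+3}c\}$, every smooth system has such a constraint locally, and it can be locally stabilized at nonzero velocities.

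## 1. Introduction

A virtual constraint is a relation among the state variables of a mechanical system that is maintained by its actuators. Relations among configuration variables are a standard tool in legged locomotion and have a coordinate-free theory [6]. Relations involving velocities were brought into walking control by Griffin and Grizzle [10].

Anahory Simoes, Stratoglou, Bloch and Colombo [1] defined a linear virtual nonholonomic constraint as a controlled invariant distribution. Their Theorem 1 says that a unique feedback enforces any distribution complementary to the input distribution. They also show that a prescribed distribution may be impossible to enforce without this transversality hypothesis, which is kept in later work [2, 3]. The hypothesis spends one actuator on each constraint.

A designer, however, is free to choose the distribution. We ask how many actuators this freedom can save. Consider a system without potential, with $n$ degrees of freedom and $m$ actuators. We look for a local constraint of rank $k\ge2$, that is, for $c=n-k$ linear relations among the velocities. Let $s=c-m\ge1$ be the number of actuators saved.

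For a generic analytic affine connection system, we prove that such a constraint exists exactly when
$$s(k-1)\le 2m\quad(\text{if } s\ge2),\qquad\qquad \binom{k-m}{2}\le m\quad(\text{if } s=1).$$
It can then be chosen non-integrable. The existence statement also holds within the class of kinetic Lagrangian systems. In that class we prove non-existence when $s=1$, $s\ge2k$ or $k=2$, which leaves finitely many cases undecided for each $k\ge3$. The first inequality reads $s\le 2c/(k+1)$. For virtual holonomic constraints we obtain a generic upper bound on $s$ that is $k$ times smaller.

These results are a control-theoretic counterpart of the Janet–Cartan theorem on local isometric embeddings [5, 12]. The existence proof borrows Janet's induction on coordinates, and the lower bound uses the classical method of counting jets (see [11]). The closest non-existence results we know concern systems without control: generic metrics have no nontrivial totally geodesic submanifolds [17] and no nontrivial polynomial integrals [13].

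Section 2 fixes the setting. Section 3 derives the invariance equation, gives examples and treats smooth systems. Section 4 proves existence up to the threshold, and Section 5 proves the lower bounds. Section 6 concludes, and the Appendix contains a convergence proof.

## 2. Affine connection control systems

Our theorems are local, so let $Q$ be an open subset of $\mathbb R^n$. An *affine connection system* is
$$\nabla_{\dot q}\dot q=\sum_{b=1}^m u_bY^b(q),\tag{1}$$
where $\nabla$ is a symmetric connection and $m\ge1$. The vector fields $Y^b$ are pointwise independent and span the *input distribution* $\mathcal F$. These are the mechanical control systems of [1] with an external force quadratic in the velocities.

The system is *kinetic* if $\nabla$ is the Levi-Civita connection of a Riemannian metric $\mathcal G$. The *data* of an affine connection system are its Christoffel symbols $\Gamma$ and the $Y^b$. The data of a kinetic system are $\mathcal G$ and the $Y^b$.

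**Definition 1** ([1]). A smooth distribution $\mathcal D$ of constant rank is a *virtual nonholonomic constraint* if some feedback makes $\mathcal D\subset TQ$ invariant for (1).

**Definition 2.** A property at a point $q_0$ holds for a *generic* system of one of the two classes if it holds whenever $P\ne0$, where $P$ is some nonzero polynomial in a finite jet of the data at $q_0$.

Write $\langle X:X'\rangle=\nabla_XX'+\nabla_{X'}X$, and let $\pi:TQ\to TQ/\mathcal D$ be the projection. On sections of $\mathcal D$, the formula $h(X,X')=\frac12\pi\langle X:X'\rangle$ defines a tensor $h:S^2\mathcal D\to TQ/\mathcal D$. The next lemma is the controlled form of Lewis's criterion for geodesic invariance [14].

**Lemma 1.** *If $\mathcal D$ is a virtual nonholonomic constraint, then $\operatorname{im}h\subset\pi(\mathcal F)$. If this inclusion holds and $\mathcal D\cap\mathcal F=0$, then a unique smooth feedback on $\mathcal D$ makes $\mathcal D$ invariant.*

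*Proof.* Let $\mu$ be a one-form annihilating $\mathcal D$. At $\dot q\in\mathcal D$, equation (1) gives
$$\tfrac{d}{dt}\mu(\dot q)=\mu\Big(\sum u_bY^b\Big)-\mu(h(\dot q,\dot q)).$$
So the closed-loop vector field is tangent to $\mathcal D$ exactly when $\sum u_b\,\pi Y^b=h(\dot q,\dot q)$ on $\mathcal D$. ∎

## 3. Constraints that outnumber the actuators

From now on $k\ge2$, $c=n-k$ and $s=c-m\ge1$. We set $\binom j2=0$ for $j<2$.

**Definition 3.** The triple $(k,m,s)$ is *admissible* if either $s\ge2$ and $s(k-1)\le2m$, or $s=1$ and $\binom{k-m}{2}\le m$.

### 3.1 Relation with earlier constructions

Invariant distributions with $c>m$ are familiar for systems with special structure. Zero levels of conserved momenta and kinematic reductions [4] give examples.

The outputs of relative degree two used in [10, 15] also define invariant manifolds of codimension greater than $m$. In general these are not distributions, because the derivative of an output linear in the velocities is quadratic in them. Our task is to choose linear outputs whose derivatives vanish on a common linear subspace.

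### 3.2 The invariance equation in coordinates

Take coordinates $q=(x,z,y)\in\mathbb R^k\times\mathbb R^s\times\mathbb R^m$ centred at $q_0$, with $Y^b(0)=\partial/\partial y^b$. For $v\in\mathbb R^k$ put $\partial_v=\sum v^i\partial/\partial x^i$. The unknown is $U=(a,w)$, where $a_v(q)\in\mathbb R^s$ and $w_v(q)\in\mathbb R^m$ are linear in $v$. Let $\mathcal D$ be spanned by the fields
$$X_v=\partial_v+a_v\cdot\partial_z+w_v\cdot Y .$$
Then $\mathcal D\cap\mathcal F=0$ and $\mathcal D+\mathcal F=\ker\alpha$. Here $\alpha$ is the $\mathbb R^s$-valued one-form with $\alpha(Y^b)=0$, $\alpha(\partial_{z^j})=e_j$ and $\alpha(\partial_v)=-a_v$.

Let $X_v^\mu$ be the components of $X_v$ in the frame $(Z_\mu)=(\partial_x,\partial_z,Y)$. By Lemma 1, we must solve
$$E(U):=\alpha(\nabla_{X_v}X_v)=X_v(a_v)+\sum_{\mu,\nu}X_v^\mu X_v^\nu\,\alpha(\nabla_{Z_\mu}Z_\nu)=0.\tag{2}$$
The operator $E$ takes values in the space $\mathcal S$ of $\mathbb R^s$-valued quadratic forms in $v$. It is polynomial in $(a,\partial a,w)$ and contains no derivative of $w$. Its linearization is
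$$dE_U(\delta a,\delta w)=X_v(\delta a_v)+\Lambda\,\delta a+B_v\,\delta w_v .$$
Here $\Lambda$ has order zero, and $B_v$ is the $s\times m$ matrix with columns
$$Y^b(a_v)+\sum_\mu X_v^\mu\,\alpha\langle Z_\mu:Y^b\rangle=\alpha\langle X_v:Y^b\rangle .$$

For an $\mathbb R^m$-valued function $\eta$, substitute $\delta a_v=\zeta_v+B_v\eta$ and $\delta w_v=\omega_v-X_v\eta$. The derivatives of $\eta$ cancel, leaving
$$dE_U(\zeta+B\eta,\ \omega-X\eta)=X_v(\zeta_v)+\Lambda\zeta+B_v\omega_v+T_v\eta,\tag{3}$$
where $T_v\eta=(X_vB_v)\eta+\Lambda(B\eta)$. The $s\times m$ matrix $T_v$ is quadratic in $v$ and polynomial in
$$JU=(a,\partial a,\partial^2a,w,\partial w).$$
Thus $\eta$ supplies $m$ further unknowns that enter algebraically. They are what allows us to reach the sharp threshold.

**Definition 4.** A constant pair $(B,T)$ is *nondegenerate* if the map
$$(\beta,\omega,\eta)\longmapsto v^1\beta_v+B_v\omega_v+T_v\eta\tag{4}$$
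is onto $\mathcal S$, where $\beta_v\in\mathbb R^s$ and $\omega_v\in\mathbb R^m$ are linear in $v$ and $\eta\in\mathbb R^m$. A function $U$ with $U(0)=0$ is *nondegenerate* if $(B(0),T(0))$ is. It is *twisted* if $\partial_{x^1}a_{e_2}-\partial_{x^2}a_{e_1}\neq0$ at $0$.

The last expression is the $z$-component of $[X_{e_1},X_{e_2}](0)$. So a twisted $U$ defines a non-integrable distribution.

### 3.3 Examples

**Example 1.** A rigid body in an ideal fluid, driven by three torques, obeys
$$M\dot V=MV\times\Omega,\qquad \mathbb I\dot\Omega=\mathbb I\Omega\times\Omega+MV\times V+u,$$
with $M$ and $\mathbb I$ diagonal and positive. Impose the four constraints $V_3=0$ and $\Omega=MV$. They imply $\dot V=0$, and $u$ can be chosen to make $\dot\Omega=0$. Three actuators therefore enforce all four.

The distribution is not integrable. It has left-invariant generators with angular parts $M_1e_1$ and $M_2e_2$, and their bracket has $\Omega_3\ne0$. ◇

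**Example 2.** This example realizes any prescribed pair $(B^*,T^*)$. Near $0$, take the kinetic system with Lagrangian
$$L=\tfrac12|\dot q|^2+z^{\top}T^*_{\dot x}\,y$$
and forces $dy^b$, so that $Y^b=\partial/\partial y^b$. The Euler–Lagrange equations give $\Gamma(0)=0$ and $\Gamma^z(\dot q,\dot q)=-T^*_{\dot x}y$. They also show that $\Gamma^x$ contains only products of the types $\dot x\dot y$ and $\dot x\dot z$.

Let $T^*_{x,v}$ be the polarization of $T^*$, and let $A$ be an $\mathbb R^s$-valued skew form with $A(e_1,e_2)\ne0$. Define $U^*$ by
$$a_v=A(x,v)+(B_v^*+T^*_{x,v})\,y,\qquad w=0 .$$
Then $X_v(a_v)=T_v^*y$, and hence
$$E(U^*)=-a_{\Gamma^x(X_v,X_v)}=O(|q|^3).$$
Moreover $B_v=B_v^*+T^*_{x,v}+O(|q|^2)$ and $\Lambda(0)=0$. So $U^*$ is twisted and $(B(0),T(0))=(B^*,T^*)$. ◇

### 3.4 Existence and stabilization for all smooth systems

Part (ii) of the next lemma is closely related to the count of linear spaces in an intersection of quadrics [7].

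**Lemma 2.**

*(i) If $(k,m,s)$ is admissible, a nondegenerate pair $(B,T)$ exists.*

*(ii) If $m\ge\max\{k,s(k+1)/2\}$, then $\omega\mapsto B_v\omega_v$ is onto $\mathcal S$ for some $B$.*

*Proof.* In (i) it suffices that $B_v\omega_v+T_v\eta$ gives all quadratic forms on the hyperplane $v^1=0$. So we work in $\kappa=k-1$ variables for (i) and in $\kappa=k$ variables for (ii).

Let $s=1$. If $m\ge\kappa$, choose the entries of $B$ to span all linear forms. Otherwise we are in case (i). Take $m$ of the variables as the entries of $B$. The quadratic forms in the remaining variables have dimension $\binom{k-m}{2}\le m$, so the entries of $T$ can span them.

Let $s\ge2$. If surjectivity fails, a nonzero tuple $\tau=(\tau_1,\dots,\tau_s)$ of symmetric $\kappa\times\kappa$ matrices annihilates the image. Let $\rho$ be the dimension of the sum of their ranges. Such tuples form a semialgebraic set of dimension at most
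$$\rho(\kappa-\rho)+\tfrac12s\rho(\rho+1)\le\tfrac12s\rho(\kappa+1).\tag{5}$$
For fixed $\tau$, each column $(\ell_1,\dots,\ell_s)$ of $B$ must satisfy the $\rho$ independent conditions $\sum\tau_j\ell_j=0$. Each column of $T$ must satisfy one condition.

This gives $m(\rho+1)$ conditions in (i) and $m\rho$ in (ii). Both numbers are at least (5); for (i), use $\rho(\kappa+1)\le\kappa(\rho+1)$. So the incidence set has dimension at most that of the parameter space. Its nonempty fibres have positive dimension, because $\tau$ can be rescaled. The bad parameters therefore have positive codimension. ∎

**Theorem 1.** *Let $m\ge\max\{k,s(k+1)/2\}$. Near any point, every smooth system (1) has a non-integrable virtual nonholonomic constraint $\mathcal D$ of rank $k$. Near each nonzero vector of $\mathcal D$, some smooth feedback makes $c$ local defining functions of $\mathcal D$ obey an exponentially stable linear equation.*

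*Proof.* Take $a$ linear in $q$. At $q=0$ and $w=0$, the quantities $E$ and $B_v$ equal $\partial_va_v$ and $\partial_ya_v$, plus terms independent of $a$. Choose the symmetric part of $\partial_xa$ so that $E=0$ there, and its skew part so that $U$ will be twisted. Choose $\partial_ya$ so that $B(0)$ is as in Lemma 2(ii).

With $a$ fixed, (2) is an equation in $(q,w)$ whose differential in $w$ is onto. The implicit function theorem gives a smooth solution $w(q)$ with $w(0)=0$.

Shrink the domain so that $\omega\mapsto B_v\omega_v$ stays onto. Then $B_v$ has rank $s$ for every $v\ne0$. Write $\dot q=X_v+\phi\cdot\partial_z+\psi\cdot Y$. The control enters $\dot\psi$ as $u$ and does not enter $\dot v$ or $\dot\phi$. The function $\dot\phi=(\nabla_{\dot q}\alpha)(\dot q)$ vanishes on $\mathcal D$, and its derivative in $\psi$ there is $-B_v$.

At a given $v\neq0$, choose $m-s$ components $\psi'$ of $\psi$ so that $\partial(\dot\phi,\psi')/\partial\psi$ is invertible. Then $(\phi,\dot\phi,\psi')$ are local defining functions of $\mathcal D$. The equations $\ddot\phi+2\dot\phi+\phi=0$ and $\dot\psi'=-\psi'$ can be solved for $u$. ∎

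The use of unactuated momenta as outputs of relative degree two comes from [10, 15].

**Remark 1.** Add a force $Y^0(q)$, such as $-\operatorname{grad}V$, to (1). Suppose that, at $0$, we have $Y^0\notin\mathcal F$ and the vectors $\langle Y^0:Y^b\rangle$ span at least $s$ dimensions modulo $W=\mathcal F+\operatorname{span}\{Y^0,\nabla_{Y^0}Y^0\}$. Then Theorem 1 still holds, except that $\mathcal D$ may be integrable.

To see this, choose coordinates with $Y^0=\partial/\partial x^k$, such that $dz(0)$ vanishes on $W$ and has rank $s$ on those vectors. Keep $a_{e_k}=0$, so that $Y^0\in\mathcal D+\mathcal F$. The coefficient of $(v^k)^2$ in $E(0)$ is then already zero. The matrix $B_{e_k}(0)$ is prescribed but has rank $s$, so a change of basis in $\mathbb R^m$ matches it with the one from Lemma 2(ii). ◇

## 4. Existence for generic analytic systems

We first solve (2) to second order.

**Lemma 3.** *Let $(k,m,s)$ be admissible. For a generic analytic system of either class, there is an analytic, twisted, nondegenerate $U^0$ with $E(U^0)=O(|q|^3)$.*

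*Proof.* Fix a nondegenerate pair $(B^*,T^*)$, and call the corresponding system of Example 2 the *model*. It belongs to both classes.

For a general system, we start from $U^*$ and correct it. The corrections will have coefficients that are rational in the 3-jet of the data, and are regular and zero at the model. The linear change of coordinates giving $Y^b(0)=\partial/\partial y^b$ can also be taken rational, and equal to the identity at the model. Twisting and nondegeneracy then follow from the nonvanishing of rational functions that are nonzero at the model. So they hold generically.

*Step 1: degrees zero and one.* Adding to $a$ a homogeneous polynomial $\zeta$ of degree $d+1$ in $q$ changes $E$ by $\partial_v\zeta_v+O(|q|^{d+1})$. We have
$$v^iv^l=\partial_v(x^iv^l),\qquad 2x^pv^iv^l=\partial_v\big(x^px^iv^l+x^px^lv^i-x^ix^lv^p\big),$$
and $\partial_v$ treats $y$ and $z$ as constants. So fixed linear formulas remove, degree by degree, every term that has degree at most one in $x$. In particular, we can arrange $E=O(|q|^2)$.

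*Step 2: the obstruction in degree two.* Let $\mathcal C$ be the space of $\mathbb R^s$-valued polynomials of bidegree $(2,2)$ in $(x,v)$, modulo $\partial_v$ of those of bidegree $(3,1)$. By Step 1, it suffices to remove the class $R\in\mathcal C$ of the part of $E$ of degree two that involves only $x$.

Write $[pr|il]$ for the class of $x^px^rv^iv^l$. The relations are
$$[pr|il]+[ri|pl]+[ip|rl]=0.\tag{6}$$
They preserve the multiset of indices. Hence $\mathcal C=\bigoplus\mathcal C_{p,d}$, where $p$ is the least index and $d$ is its multiplicity. For $r,i,l>p$, relation (6) gives
$$[ri|pl]=-[pr|il]-[pi|rl],\qquad [il|pp]=-2[pi|pl]=[pp|il].$$
It also gives $\mathcal C_{p,d}=0$ for $d\ge3$. Thus, with coefficients in $\mathbb R^s$, the classes $[pr|il]$ span $\mathcal C_{p,1}$ and the classes $[pp|il]$ span $\mathcal C_{p,2}$.

*Step 3: removing the obstruction.* Add $(B\eta,\ \omega-X\eta)$ to $U$, where $\eta(x)$ and $\omega_v(x)$ are homogeneous quadratic polynomials in $x$. By (3), the linear part of the change in $E$ is $B_v\omega_v+T_v\eta$.

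We have $\delta a=O(|q|^2)$ and $\delta w_v=-\partial_v\eta+O(|q|^2)$. Also $Y^b(\delta a)=O(|q|^2)$, because $Y^b(0)=\partial/\partial y^b$. So the only nonlinear term of degree at most two is $\sigma(\partial_v\eta,\partial_v\eta)$, where $\sigma(e_b,e_{b'})=\alpha(\nabla_{Y^b}Y^{b'})(0)$. With $B$ and $T$ evaluated at $0$, we must solve
$$R+\big[B_v\omega_v+T_v\eta+\sigma(\partial_v\eta,\partial_v\eta)\big]=0\quad\text{in }\mathcal C.\tag{7}$$

For $p<k$ and $r,l>p$, group the unknown coefficients as follows, and set all others to zero:

- Group $(p,1)$ consists of the coefficients of $x^px^r$ in $\eta$ and of $x^px^rv^l$ in $\omega$.
- Group $(p,2)$ consists of the coefficients of $(x^p)^2$ in $\eta$ and of $(x^p)^2v^l$ in $\omega$.

Order the groups as $(k-1,1),(k-1,2),(k-2,1),\dots,(1,2)$. Wherever an unknown of group $(p,d)$ occurs in (7), it contributes the index $p$ exactly $d$ times. So the $\mathcal C_{p,d}$-component of (7) involves no later group and is affine in group $(p,d)$.

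At the model, with the earlier groups zero, the linear part of this affine map is onto $\mathcal C_{p,d}$. This follows from Step 2 and from the surjectivity of (4), restricted to $v^1=\dots=v^p=0$. Select a maximal minor that is nonzero there, set the unused unknowns to zero, and apply Cramer's rule.

Doing this for each group in order solves (7) by rational functions. They are regular and zero at the model, where $R=0$. A final cubic correction of $a$ gives $E=O(|q|^3)$. ∎

**Lemma 4.** *Let the system and $U^0$ be analytic, with $U^0$ nondegenerate and $E(U^0)=O(|q|^3)$. Then (2) has analytic solutions near $0$ whose 1-jets at $0$ are arbitrarily close to that of $U^0$.*

The proof is a Newton iteration and is given in the Appendix.

**Theorem 2.** *Let $(k,m,s)$ be admissible. Near $q_0$, a generic analytic affine connection system has an analytic, non-integrable virtual nonholonomic constraint of rank $k$, enforced by a unique feedback. The same holds for a generic analytic kinetic system.*

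*Proof.* Apply Lemmas 3, 4 and 1. Non-integrability at $0$ is an open condition on the 1-jet of $U$. ∎

**Remark 2.** Complete $\mathcal F$ to a complement of $\mathcal D$ by adding $s$ fictitious actuators. By uniqueness, the feedback of [1, Theorem 1] never uses them. So the closed loop is still described by the induced constrained connection of [1]. ◇

## 5. Non-existence below the threshold

For a metric, comparing the numbers of equations and unknowns in (2) is not enough, since its Christoffel symbols are not independent functions. The next lemma says which equations may be counted.

Consider the data together with $d$ auxiliary functions, and call all these functions $\phi^\mu$. Give each an order $o_\mu\in\{0,1\}$. Let $\Psi=0$ be finitely many equations, rational in the $\phi^\mu$ and in the first derivatives of those of order one.

For a covector $\xi\ne0$, the *symbol* of $\Psi$ is its differential along the following variations, viewed as a linear map of $(t^\mu)$:

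- If $o_\mu=0$, the value of $\phi^\mu$ varies by $t^\mu$.
- If $o_\mu=1$, the value is fixed and $d\phi^\mu$ varies by $t^\mu\xi$.

**Lemma 5.** *Let $\mathcal O$ be a semialgebraic set of zeros of $\Psi$, at each of which some symbol has rank greater than $d$. There is a nonzero polynomial in a finite jet of the data that vanishes at $q$ whenever smooth auxiliary functions solve $\Psi=0$ near $q$ with arguments in $\mathcal O$.*

*Proof.* Consider the jets, of order $N+o_\mu$ in $\phi^\mu$, that lie over $\mathcal O$ and satisfy $\partial^\lambda\Psi=0$ for $|\lambda|\le N$. They form a semialgebraic set.

At one of its points, change the independent variables linearly so that $\xi=dq^1$. Select $d+1$ equations and $d+1$ functions giving an invertible minor of the symbol. Order the multi-indices by $|\lambda|$ and then by $\lambda_1$. The Jacobian of the selected $\partial^\lambda\Psi$ with respect to the selected $\partial^\lambda\partial_1^{o_\mu}\phi^\mu$ is block triangular, with that minor on the diagonal.

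So the set has codimension at least $(d+1)\binom{N+n}{n}$. The auxiliary jets have at most $d\binom{N+1+n}{n}$ coordinates, which is fewer for large $N$. The projection to the jets of the data is then semialgebraic of positive codimension, so it lies in an algebraic hypersurface. ∎

We also need a special case of Green's hyperplane restriction theorem [9], which has a short direct proof.

**Lemma 6.** *Let $K$ be a linear space of symmetric matrices and let $\rho=\max_\xi\dim K\xi$. Then $\dim K\le\binom{\rho+1}{2}$.*

*Proof.* Assume $K\neq0$. A general $\xi$ attains the maximum and satisfies $K\xi\not\subset\xi^\perp$. Let $\tau_1\xi,\dots,\tau_\rho\xi$ be a basis of $K\xi$.

Suppose $\tau\in K$ and $\tau\xi=0$. For every $\xi'$ and $t\ne0$, the $\rho+1$ vectors $\tau_i(\xi+t\xi')$ and $\tau\xi'$ lie in $K(\xi+t\xi')$, so they are dependent. Letting $t\to0$ gives $\tau\xi'\in K\xi$. By symmetry, the range of $\tau$ lies in $K\xi\cap\xi^\perp$, which has dimension $\rho-1$. Hence $\dim K\le\rho+\binom\rho2$. ∎

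**Theorem 3.** *Suppose $(k,m,s)$ is not admissible. Then a generic smooth affine connection system has no virtual nonholonomic constraint of rank $k$ on any neighbourhood of $q_0$. The same holds for a generic smooth kinetic system if $s=1$, $s\ge2k$ or $k=2$.*

No assumption is made here on $\mathcal D\cap\mathcal F$.

*Proof.* Let $\mathcal D$ be such a constraint. The ranks $r$ of $h$ and $m'$ of $\pi Y$ are locally constant on an open dense set. For each of the finitely many choices of ranks and charts below, Lemma 5 will give a nonzero polynomial vanishing at the corresponding points. By continuity, the product of these polynomials vanishes at $q_0$.

We use a standard fact: at a matrix $M$ of rank $j$, the differentials of the $(j+1)$-minors span the components of $\delta M:\ker M\to\operatorname{coker}M$. We give $\Gamma$ order zero in the affine class and $\mathcal G$ order one in the kinetic class. Varying $d\mathcal G$ by $\xi\otimes t$ gives
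$$\delta\Gamma(v,v)=\xi(v)\,t(v,\cdot)^\sharp-\tfrac12t(v,v)\,\xi^\sharp.\tag{8}$$

*Case 1: $s=1$, either class.* Choose locally a hyperplane field $\mathcal H\supset\mathcal D+\mathcal F$. Given $\mathcal F$, it is described by $d=k$ functions. Give these and the $Y^b$ order one.

The tensor $h_{\mathcal H}$ of $\mathcal H$ is a scalar quadratic form in $k+m$ variables that vanishes on $\mathcal D$. The kernel of the induced map $\mathcal D\to(\mathcal H/\mathcal D)^*$ lies in its radical, so its nullity is $j\ge k-m$. Restrict to the open dense set where $j$ is locally constant, and take the corresponding vanishing minors as $\Psi$.

The variation $\delta h_{\mathcal H}$ is arbitrary. In the kinetic class this follows from (8) with $\xi|_{\mathcal H}=0$. So the symbol has rank at least
$$\binom{j+1}{2}\ge\binom{k-m}{2}+k-m>k .$$

*Case 2: $s\ge2$, affine class.* Non-admissibility now means
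$$s(k+1)>2c.\tag{9}$$
Write $\mathcal D$ as a graph, using $d=kc$ functions of order one, and give the $Y^b$ order zero. By Lemma 1,
$$\operatorname{rank}\,[\,h\mid\pi Y\,]=m'.\tag{10}$$
The kernel of this matrix projects onto $S^2\mathcal D$, and its cokernel has dimension $c-m'\ge s$. Varying $\Gamma$ makes $\delta h$ arbitrary. So the symbol of (10) has rank at least $s\binom{k+1}{2}$, which exceeds $kc$ by (9).

*Case 3: $s\ge2$, kinetic class.* Keep the auxiliary functions of Case 2. Varying them gives
$$\delta h(v,v)=\xi(v)\,t(v),\qquad t\in\operatorname{Hom}(\mathcal D,TQ/\mathcal D).\tag{11}$$

If $r=0$, use the equations $h=0$ and choose $\xi$ with $\xi|_{\mathcal D}\ne0$ and $\pi\xi^\sharp\ne0$. The variations (11) have rank $kc$. Since $k\ge2$, formula (8) supplies a further variation that is not divisible by $\xi(v)$. So the rank exceeds $kc$.

If $r\ge1$, use (10) together with the equations expressing $\operatorname{rank}h=r$. Let $K=\ker h\subset S^2\mathcal D$, and choose $\xi$ maximizing $\rho=\dim K\xi$. For $\tau\in K$, formula (11) gives $\delta h(\tau)=t(\tau\xi)$. So the equations on $h$ have rank $(c-r)\rho$ in the variations of $\mathcal D$, and they do not involve $Y$.

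The kernel of $[h\mid\pi Y]$ projects onto a subspace of $\mathbb R^m$ of dimension at least $r$. So (10) has rank at least $rs$ in the variations of $Y$ alone. The total rank is at least $(c-r)\rho+rs$, and it remains to prove
$$r(s-\rho)>(k-\rho)c.\tag{12}$$

Suppose $s\ge2k$. If $\rho=k$, then (12) is clear. If $\rho<k$, Lemma 6 gives
$$r\ge\binom{k+1}{2}-\binom{\rho+1}{2}=\tfrac12(k-\rho)(k+1+\rho).$$
Inequality (12) follows because, by (9),
$$(k+1+\rho)(s-\rho)=(k+1)s+\rho(s-k-1-\rho)\ge(k+1)s>2c .$$

For $k=2$, the only remaining non-admissible case is $m=1$, $s=3$. Then $r=1$, Lemma 6 forces $\rho=2$, and (12) holds. ∎

**Corollary 1.** *Let $k=2$ or $n\ge k(k+2)$, and let $1\le m<n-k$. A generic analytic kinetic system with $n$ degrees of freedom and $m$ actuators has a local virtual nonholonomic constraint of rank $k$ if and only if*
$$m\ge\frac{k-1}{k+1}\,(n-k).$$

*Proof.* The inequality says $s(k-1)\le2m$. If $s=1$, then $k=2$ or $m\ge k$, so the inequality holds and the triple is admissible. If $s\ge2$, the inequality is admissibility. When it fails and $k\ge3$, we have $s>2c/(k+1)\ge2k$. Apply Theorems 2 and 3. ∎

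For comparison, a *virtual holonomic constraint* is a submanifold $\Sigma$ such that $T\Sigma$ is controlled invariant [6].

**Proposition 1.** *If $s>\dfrac{2c}{k(k+1)}$, a generic smooth system of either class has no $k$-dimensional virtual holonomic constraint through $q_0$.*

*Proof.* As in Lemma 1, the second fundamental form $h$ of $\Sigma$ satisfies (10). The rank $m'$ is locally constant on a dense open subset of $\Sigma$. At such a point, fix the $(N+2)$-jet of $\Sigma$, which depends on at most $c\binom{N+2+k}{k}$ parameters.

The $N$-jet of $h$ along $\Sigma$ can be varied arbitrarily with $Y$ fixed. In the kinetic class, this is done by changing the normal derivatives of $\mathcal G$, as in (8). So (10), differentiated up to order $N$ along $\Sigma$, imposes at least $s\binom{k+1}{2}\binom{N+k}{k}$ independent conditions on the $(N+1)$-jet of the data.

For large $N$ this exceeds the number of parameters. We conclude by semialgebraic projection and continuity, as before. ∎

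**Remark 3.** Theorem 3 and Proposition 1 remain true after adding any force $Y^0(q)$ to (1). Invariance at zero velocity gives $\pi Y^0\in\pi(\mathcal F)$, so the inclusion $\operatorname{im}h\subset\pi(\mathcal F)$ is still necessary. Genericity cannot be dropped, since a flat connection has invariant distributions of every rank. ◇

## 6. Conclusions

One actuator per constraint is more than is needed when the constraint may be chosen. For generic analytic affine connection systems without potential, Definition 3 lists exactly the cases in which a local constraint of rank $k\ge2$ can outnumber the actuators. For instance, one actuator generically enforces three nonholonomic constraints on an analytic kinetic system with five degrees of freedom. It cannot enforce four on a generic one with six.

Three questions remain open here. For kinetic systems with $k\ge3$, we have not decided the non-admissible cases with $2\le s<2k$. We do not know whether Theorem 2 holds for smooth data. With a potential, Remarks 1 and 3 give bounds but not the exact threshold.

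## Appendix. Proof of Lemma 4

The substitution in (3) loses derivatives. We compensate by Newton's method on shrinking domains, in the manner of Kolmogorov and Moser (see [16]), with majorant norms of Gårding's type [8].

*Norms.* Let $q^1=x^1$, $0<\varepsilon\le\theta\le1$ and $\frac12\le t\le1$. Put
$$\|f\|_t=\sum_\lambda\frac{|\partial^\lambda f(0)|}{|\lambda|!}\,\theta^{\lambda_1}(t\varepsilon)^{|\lambda|}.$$
Series of finite norm converge near $0$. They form a Banach algebra, because
$$\prod_j\binom{\lambda_j+\lambda'_j}{\lambda_j}\le\binom{|\lambda|+|\lambda'|}{|\lambda|}.$$
A fixed analytic germ that is $O(|q|^d)$ has norm $O(\varepsilon^d)$, uniformly in $\theta$ and $t$.

Let $I$ denote integration in $q^1$ from $0$. Checking on monomials gives, for $t'<t$,
$$\|If\|_t\le\varepsilon\|f\|_t,\qquad\|\partial_jIf\|_t\le\theta\|f\|_t\quad(j>1),\qquad\|\partial_jf\|_{t'}\le\frac{\|f\|_t}{\theta\varepsilon(t-t')}\quad(j\ge1).\tag{13}$$

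*A right inverse.* Suppose $\|J(U-U^0)\|_t\le\theta$. Put $\zeta=I\beta$ in (3). Its right side becomes
$$\mathcal A_U(\beta,\omega,\eta)=X_v(I\beta_v)+\Lambda I\beta+B_v\omega_v+T_v\eta .$$
The coefficients of $X_v-\partial_v$ have norm $O(\theta)$. So do the differences between $B,T$ and their values for $U^0$ at $0$. The coefficients of $\Lambda$ are bounded.

By (13), $\mathcal A_U$ differs from the constant surjection (4) by an operator of norm $O(\theta)$. Fix $\theta$ small. A Neumann series then gives a right inverse of $\mathcal A_U$, bounded independently of $\varepsilon$, $t$ and $U$.

Hence $dE_U(\delta U)=-E(U)$ has a solution of the form $\delta U=(I\beta+B\eta,\ \omega-X\eta)$. With $\Delta=\varepsilon(t-t')$, the last inequality in (13) yields
$$\|(\delta a,\partial\delta a,\delta w)\|_{t'}\le C\Delta^{-1}\|E(U)\|_t,\qquad\|J\delta U\|_{t'}\le C\Delta^{-2}\|E(U)\|_t .$$
Since $E$ is polynomial in $(a,\partial a,w)$, whenever $\|J\delta U\|_{t'}\le1$ we also have
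$$\|E(U+\delta U)\|_{t'}\le C\Delta^{-2}\|E(U)\|_t^2 .$$

*Iteration.* Set $t_\nu=\frac12+2^{-\nu-1}$, $U^{\nu+1}=U^\nu+\delta U^\nu$ and $\gamma_\nu=\varepsilon^{-2}\|E(U^\nu)\|_{t_\nu}$. With $C$ independent of $\varepsilon$ and $\nu$, the estimates become
$$\|J(U^{\nu+1}-U^\nu)\|_{t_{\nu+1}}\le C4^\nu\gamma_\nu,\qquad \gamma_{\nu+1}\le C4^\nu\gamma_\nu^2 .$$

Because $E(U^0)=O(|q|^3)$, we have $\gamma_0=O(\varepsilon)$. Choose $\varepsilon$ so that $C\gamma_0\le\min\{1/8,\theta/2\}$. By induction, $\gamma_\nu\le8^{-\nu}\gamma_0$ and the increments sum to at most $2C\gamma_0\le\theta$. So every step is defined.

The sequence $JU^\nu$ converges in $\|\cdot\|_{1/2}$. The limit $U$ is analytic and solves $E(U)=0$. Finally $\|J(U-U^0)\|_{1/2}=O(\varepsilon)$, which gives the claim about 1-jets. ∎
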